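# The Optimal Cubic Step-Size Bound for Fast Douglas Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Douglas Rachford splitting (FDRS) minimizes a sum $H+G$ of convex functions whose gradients have Lipschitz constants $\sigma_H$ and $\sigma_G$. It applies Nesterov's extrapolation to the output of the second resolvent. Its $O(1/k^2)$ rate is known for step sizes with $\tau^3\sigma_H\sigma_G^2\le1$. We ask whether this cubic restriction belongs to the method or only to its proof. It belongs to the method, and its best constant is $8/(3\sqrt3)$. Up to and including that constant, we prove an $O(1/k^2)$ rate for all $\sigma_H$ and $\sigma_G$. Above it, once $\sigma_G/\sigma_H$ is large enough, we construct $C^\infty$ strongly convex problems in $\mathbb R^5$ on which FDRS approaches a periodic orbit and never minimizes the objective. For every pair of Lipschitz constants, the largest safe step is $(\sigma_G^2\min\{\sigma_H,\sigma_G\})^{-1/3}$ up to an absolute factor.

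## 1 Introduction

We study the following problem.

**Problem 1.** *Minimize $F(\lambda)=H(\lambda)+G(\lambda)$ over $\lambda\in\mathbb R^N$.*

**Assumption 1.** $H$ and $G$ are convex, their gradients are Lipschitz with constants at most $\sigma_H>0$ and $\sigma_G>0$, and $F$ has a minimizer $\lambda^\star$.

The manuscript [1] introduces FDRS for this problem and proves an $O(1/k^2)$ rate when $\tau^3\sigma_H\sigma_G^2\le1$. This is an unusual condition. Plain Douglas Rachford splitting converges for every $\tau>0$, and FISTA needs a bound on only one of the two Lipschitz constants. The cube comes from a chain of worst-case estimates, so one might expect a better proof to remove it.

We show that it cannot be removed, and we find its best constant,
$$c^\star=\frac{8}{3\sqrt3}=\Big(\frac2{\sqrt3}\Big)^3\approx1.5396 .$$
All results are under Assumption 1, for a fixed step size and without restarts.

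- If $\tau^3\sigma_H\sigma_G^2\le c^\star$, then FDRS has rate $O(1/k^2)$ (Theorem 1).
- If $\tau^3\sigma_G^2\le 1/\sigma_H+1/\sigma_G$, it has that rate as well (Theorem 2). This range includes $\tau\le1/\sigma_G$, whatever $\sigma_H$ is.
- If $\tau^3\sigma_H\sigma_G^2\ge c>c^\star$ and $\tau\sigma_G$ exceeds a number depending only on $c$, then FDRS can fail to converge. The same is true for every nonnegative momentum sequence that tends to one (Theorem 3).

Thus the largest safe step is asymptotic to $\frac2{\sqrt3}(\sigma_H\sigma_G^2)^{-1/3}$ as $\sigma_G/\sigma_H\to\infty$. For a fixed ratio we determine it up to an absolute factor (Corollary 1).

### 1.1 Terminology and Notation

Norms are Euclidean, and $J_{\tau\nabla f}=(I+\tau\nabla f)^{-1}$. We call $f$ *$\sigma$-smooth* if $\nabla f$ is $\sigma$-Lipschitz. A convex $\sigma$-smooth function satisfies the standard bounds [10]
$$\frac1{2\sigma}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\sigma2\|y-x\|^2. \tag{1}$$

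### 1.2 Splitting Methods

We use the form of the Douglas Rachford step [9] given in [1], and write $u$ for the half step.

> **Algorithm 1** `DRSstep`$(\hat\lambda)$
>
> 1: $u=J_{\tau\nabla H}(\hat\lambda-\tau\nabla G(\hat\lambda))$
>
> 2: $\lambda=J_{\tau\nabla G}(u+\tau\nabla G(\hat\lambda))$
>
> 3: **return** $\lambda$

> **Algorithm 2** FDRS
>
> **Require:** $\alpha_0=1$, $\lambda_{-1}=\hat\lambda_0\in\mathbb R^N$
>
> 1: **for** $k=0,1,2,\dots$ **do**
>
> 2: $\quad\lambda_k=$ `DRSstep`$(\hat\lambda_k)$, with half step $u_k$
>
> 3: $\quad\alpha_{k+1}=\frac12\big(1+\sqrt{1+4\alpha_k^2}\big)$, $\ \beta_k=(\alpha_k-1)/\alpha_{k+1}$
>
> 4: $\quad\hat\lambda_{k+1}=\lambda_k+\beta_k(\lambda_k-\lambda_{k-1})$
>
> 5: **end for**

### 1.3 Optimality Conditions

Given $\hat\lambda$, the pair $(u,\lambda)$ in Algorithm 1 is the unique solution of
$$\lambda-u=\tau\big(\nabla G(\hat\lambda)-\nabla G(\lambda)\big),\qquad \hat\lambda-\lambda=\tau\big(\nabla G(\lambda)+\nabla H(u)\big). \tag{2}$$

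## 2 Optimal Splitting Methods

### 2.1 Nesterov Acceleration and FISTA

The sequence $\alpha_k$ is due to Nesterov [10]. Beck and Teboulle [3] combine it with a gradient step on one term and a proximal step on the other. Their step size depends only on the smoothness of the first term.

### 2.2 Fast ADMM

Goldstein, O'Donoghue, Setzer and Baraniuk [5] accelerate ADMM for two strongly convex terms, one of them quadratic. Their dual $O(1/k^2)$ bound requires a cubic step-size condition of the same form as in [1].

### 2.3 Momentum on the Governing Variable

Patrinos, Stella and Bemporad [11] extrapolate $\lambda+\tau\nabla G(\lambda)$ in place of $\lambda$. They obtain rate $O(1/k^2)$ for an under-relaxed step when $G$ is quadratic and $\tau\sigma_G<1$. Abbaszadehpeivasti and Zamani [2] conjecture such a rate for a similar scheme with nonquadratic $G$. The two kinds of extrapolation agree when $G$ is quadratic, but not in general. Our results concern extrapolation of $\lambda$.

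### 2.4 FDRS

The proof of [1, Theorem 2] gives
$$F(\lambda_k)-F(\lambda^\star)\le\frac{2\|\hat\lambda_0-\lambda^\star\|^2}{\tau(k+2)^2}\qquad\text{if }\tau^3\sigma_H\sigma_G^2\le1 .$$
The statement there mentions a second assumption on $G$, which is neither defined nor used. We know of no earlier result showing that a cubic condition is necessary.

## 3 Preliminary Results

We first normalize the problem. Translate so that $\lambda^\star=0$. Subtract from $H$ and $G$ their tangent planes at $0$, and multiply both by $\tau$. Since $\nabla H(0)+\nabla G(0)=0$, the iterates defined by (2) do not change. In Sections 3 and 4 we therefore assume that $\tau=1$, that $H$ and $G$ are nonnegative and vanish at $0$, and that their smoothness constants are
$$a=\tau\sigma_H,\qquad b=\tau\sigma_G .$$
Theorems are stated in the original variables. Put $R=\|\hat\lambda_0-\lambda^\star\|$ and
$$p_k=\nabla G(\lambda_k),\quad h_k=\nabla H(u_k),\quad g_k=\hat\lambda_k-\lambda_k=p_k+h_k,\quad e_k=(\lambda_k-u_k)/b .$$
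By (2), $be_k=\nabla G(\hat\lambda_k)-\nabla G(\lambda_k)$. Adding two copies of the lower bound in (1) gives $\langle g_k,e_k\rangle\ge\|e_k\|^2$. Hence
$$\|e_k-\tfrac12g_k\|\le\tfrac12\|g_k\|,\qquad\|e_k\|\le\|g_k\|. \tag{3}$$

The first lemma allows a gradient to be evaluated near an extrapolated point. For $t>0$, its constant is smaller than the one in (1).

**Lemma 1.** *Let $f$ be convex and $a$-smooth, and let $t\ge0$. For all $z,z',u$,*
$$f(z)-f(z')\le\langle\nabla f(u),z-z'\rangle+\frac{a}{2(1+2t)}\|u-z-t(z-z')\|^2 .$$

*Proof.* Subtracting an affine function, we may assume $f(u)=0$ and $\nabla f(u)=0$. Let $p=\nabla f(z)$, $p'=\nabla f(z')$ and $\xi=u-z-t(z-z')$. By (1),
$$\begin{aligned}
0&\ge f(z)+\langle p,u-z\rangle+\tfrac1{2a}\|p\|^2,\\
f(z')&\ge f(z)+\langle p,z'-z\rangle+\tfrac1{2a}\|p-p'\|^2,\\
f(z')&\ge\tfrac1{2a}\|p'\|^2 .
\end{aligned}$$
Add these with weights $1,t,1$, and use $t\|p-p'\|^2+\|p'\|^2\ge\frac t{1+t}\|p\|^2$. This gives
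$$(1+t)\big(f(z)-f(z')\big)\le-\langle p,\xi\rangle-\frac{1+2t}{2a(1+t)}\|p\|^2\le\frac{a(1+t)}{2(1+2t)}\|\xi\|^2. \qquad\square$$

**Lemma 2.** *For all $v,\gamma\in\mathbb R^N$,*
$$F(v)\le F(\gamma)+\langle g_k,v-\gamma\rangle+\tfrac b2\|v-\lambda_k\|^2+\tfrac a2\|v-u_k\|^2 .$$

*Proof.* Apply (1) to $G$ at $\lambda_k$, bounding $G(v)$ from above and $G(\gamma)$ from below. Do the same for $H$ at $u_k$, and add. $\square$

Set $\alpha_{-1}=0$ and $A_k=\alpha_k^2$. Then $A_k-A_{k-1}=\alpha_k$ and $\alpha_k\ge(k+2)/2$ for $k\ge0$. Terms carrying the factor $A_{-1}$ are read as zero. As in [1, 3], define
$$s_{-1}=\hat\lambda_0,\qquad s_k=\alpha_k\lambda_k-(\alpha_k-1)\lambda_{k-1}.$$

**Lemma 3.** *For $k\ge0$ we have $\alpha_ks_k=A_k\lambda_k-A_{k-1}\lambda_{k-1}$, $\ s_k=s_{k-1}-\alpha_kg_k$, and*
$$\langle g_k,\alpha_ks_k\rangle=\tfrac12\|s_{k-1}\|^2-\tfrac12\|s_k\|^2-\tfrac12A_k\|g_k\|^2 .$$

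*Proof.* The first identity follows from $\alpha_k(\alpha_k-1)=A_{k-1}$. The extrapolation rule gives $\alpha_k\hat\lambda_k-(\alpha_k-1)\lambda_{k-1}=s_{k-1}$, which proves the second. For the third, expand $\|s_k+\alpha_kg_k\|^2$. $\square$

## 4 Global Convergence Bounds for FDRS

### 4.1 The Cubic Bound

We measure progress at an auxiliary point that lags behind $\lambda_k$. The lag is chosen so that Lemma 1 cancels a running average of the displacement $\lambda_k-u_k$. Let
$$t=\frac1{2\sqrt3},\qquad T=t+\frac b{2t},\qquad\rho=\frac tT\in(0,1).$$
Starting from $\bar\lambda_{-1}=0$ and $\bar G_{-1}=0$, define
$$(1+T)\bar\lambda_k=T\bar\lambda_{k-1}+A_k\lambda_k,\qquad(1+T)\bar G_k=T\bar G_{k-1}+A_kG(\lambda_k).$$
Put $V_{-1}=0$, $V_k=\bar\lambda_k-\bar\lambda_{k-1}$, $W_k=V_{k-1}-V_k$ and $w_k=W_k/\alpha_k$. The first recursion and its first difference read
$$TV_k=A_k\lambda_k-\bar\lambda_k,\qquad\alpha_ks_k=V_k-TW_k. \tag{4}$$
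The auxiliary point is
$$z_k=(1-\rho)\lambda_k+\rho\,\frac{\bar\lambda_k}{A_k}=\lambda_k-\frac{tV_k}{A_k}.$$
The energy is $E_{-1}=R^2/2$ and
$$E_k=(1-\rho)A_kG(\lambda_k)+\rho\,\bar G_k+A_kH(z_k)+\tfrac12\|s_k\|^2 .$$

**Lemma 4.** *Suppose $ab^2\le c^\star$. For $k\ge0$,*
$$A_kF(z_k)+\tfrac12\|s_k\|^2\le E_k\le E_{k-1}-t\langle w_k,\alpha_kg_k-w_k\rangle .$$

*Proof.* Since $A_k$ increases, $\bar\lambda_k/A_k$ is a convex combination of $0,\lambda_0,\dots,\lambda_k$, and $\bar G_k/A_k$ is the same combination of their $G$-values. Hence $\bar G_k\ge A_kG(\bar\lambda_k/A_k)$. The left inequality now follows from convexity of $G$.

For the right inequality we start with $G$. Convexity, Lemma 3 and (4) give
$$\begin{aligned}
A_kG(\lambda_k)-A_{k-1}G(\lambda_{k-1})&=A_{k-1}\big(G(\lambda_k)-G(\lambda_{k-1})\big)+\alpha_k\big(G(\lambda_k)-G(0)\big)\le\langle p_k,\alpha_ks_k\rangle,\\
\bar G_k-\bar G_{k-1}&=\tfrac1T\big(A_kG(\lambda_k)-\bar G_k\big)\le\tfrac1T\langle p_k,A_k\lambda_k-\bar\lambda_k\rangle=\langle p_k,V_k\rangle .
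\end{aligned}$$
By (4), the first two terms of $E_k$ therefore increase by at most
$$\langle p_k,(1-\rho)\alpha_ks_k+\rho V_k\rangle=\langle p_k,\alpha_ks_k+tW_k\rangle. \tag{5}$$

For $H$, use Lemma 1 with $z=z_k$, $z'=(A_{k-1}/A_k)z_{k-1}$ and $u=u_k$. Convexity gives $A_kH(z')\le A_{k-1}H(z_{k-1})$. Moreover,
$$\begin{aligned}
A_k(z-z')&=\alpha_ks_k+tW_k=V_k-(T-t)W_k,\\
A_k\big(u-z-t(z-z')\big)&=-bA_ke_k+t(T-t)W_k=-b\alpha_k\big(\alpha_ke_k-\tfrac12w_k\big).
\end{aligned}$$
Thus
$$A_kH(z_k)-A_{k-1}H(z_{k-1})\le\langle h_k,\alpha_ks_k+tW_k\rangle+\frac{ab^2}{2(1+2t)}\|\alpha_ke_k-\tfrac12w_k\|^2. \tag{6}$$
Write $g=\alpha_kg_k$ and $w=w_k$. By (3) and the Cauchy–Schwarz inequality,
$$\|\alpha_ke_k-\tfrac12w\|^2\le\frac{(\|g\|+\|g-w\|)^2}4\le\frac{(\frac12-t)\|g\|^2+t\|g-w\|^2}{4t(1-2t)} .$$
Our choice of $t$ maximizes $8t(1-4t^2)$, and the maximum is $c^\star$. So the last term of (6) is at most $(\frac12-t)\|g\|^2+t\|g-w\|^2$. Adding (5) and (6), and using $p_k+h_k=g_k$ and Lemma 3, we get
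$$E_k-E_{k-1}\le-\tfrac12\|g\|^2+t\langle g,w\rangle+(\tfrac12-t)\|g\|^2+t\|g-w\|^2=-t\langle w,g-w\rangle. \qquad\square$$

The energy need not decrease at each step, but its increments nearly telescope.

**Lemma 5.** *Suppose $ab^2\le c^\star$, and put $S^2=\frac{25}8R^2$. Then $\|s_k\|\le S$, $\|V_k\|\le\alpha_kS$ and $E_k\le S^2/2$ for all $k\ge-1$.*

*Proof.* Let $S_K=\max_{-1\le k\le K}\|s_k\|$. By (4), $V_k$ is a convex combination of $V_{k-1}$ and $\alpha_ks_k$. Hence $\|V_k\|\le\alpha_kS_K$ for $k\le K$.

Equation (4) also gives $s_k+w_k=V_{k-1}/\alpha_k-Tw_k$. Since $\alpha_kg_k=s_{k-1}-s_k$, we find $\alpha_0g_0-w_0=s_{-1}+Tw_0$ and
$$\alpha_kg_k-w_k=T(w_k-w_{k-1})+\Big(\frac1{\alpha_{k-1}}-\frac1{\alpha_k}\Big)V_{k-1}\qquad(k\ge1).$$
Define the decreasing sequence
$$\zeta_k=\frac1{\alpha_k}\Big(\frac1{\alpha_{k-1}}-\frac1{\alpha_k}\Big)=\frac1{\alpha_k\alpha_{k-1}(\alpha_k+\alpha_{k-1})}\qquad(k\ge1).$$
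Using $\langle x,x-y\rangle\ge\frac12(\|x\|^2-\|y\|^2)$ twice, we obtain for $k\ge1$
$$\langle w_k,\alpha_kg_k-w_k\rangle\ge\tfrac T2\big(\|w_k\|^2-\|w_{k-1}\|^2\big)-\tfrac{\zeta_k}2\big(\|V_k\|^2-\|V_{k-1}\|^2\big).$$
Summation by parts, with $\|V_k\|^2\le A_kS_K^2$, yields
$$\sum_{k=1}^K\zeta_k\big(\|V_k\|^2-\|V_{k-1}\|^2\big)\le S_K^2\Big(\zeta_1A_1+\sum_{k\ge2}\zeta_k\alpha_k\Big)=\frac{2S_K^2}{\alpha_1}.$$
Here $\zeta_1A_1=\alpha_1-1=1/\alpha_1$, and the series telescopes to $1/\alpha_1$. Including the term $k=0$, we conclude that
$$\sum_{k=0}^K\langle w_k,\alpha_kg_k-w_k\rangle\ge\tfrac T2\|w_0\|^2+\langle w_0,s_{-1}\rangle-\frac{S_K^2}{\alpha_1}\ge-\frac{R^2}{2T}-\frac{S_K^2}{\alpha_1}.$$
Now $t/T<1$ and $t/\alpha_1<0.18$. Lemma 4 therefore gives $E_k\le R^2+0.18\,S_K^2$ for every $k\le K$. Since $\frac12\|s_k\|^2\le E_k$, it follows that $S_K^2\le R^2/0.32=S^2$, and then $E_k\le S^2/2$. $\square$

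**Theorem 1.** *Suppose Assumption 1 holds and $\tau^3\sigma_H\sigma_G^2\le8/(3\sqrt3)$. The iterates of Algorithm 2 satisfy*
$$F(\lambda_k)-F(\lambda^\star)\le\frac{28\,\|\hat\lambda_0-\lambda^\star\|^2}{\tau(k+2)^2}\qquad(k\ge0).$$

*Proof.* Apply Lemma 2 with $v=\lambda_k$ and $\gamma=(A_{k-1}/A_k)z_{k-1}$. We have
$$A_kF(\gamma)\le E_{k-1}-\tfrac12\|s_{k-1}\|^2,\qquad A_k(\lambda_k-\gamma)=\alpha_ks_k+tV_{k-1}.$$
With Lemma 3 and (3), this gives
$$A_kF(\lambda_k)\le E_{k-1}+\tfrac12(c^\star-1)A_k\|g_k\|^2+t\|g_k\|\,\|V_{k-1}\| .$$
Since $\alpha_k\|g_k\|=\|s_{k-1}-s_k\|\le2S$, Lemma 5 bounds the right side by
$$\big(\tfrac12+2(c^\star-1)+2t\big)S^2\le7R^2 .$$
Finally, $A_k\ge(k+2)^2/4$. $\square$

We have not optimized the factor 28. On the smaller range treated in [1], the factor 2 proved there is better.

### 4.2 A Bound That Survives Large $\sigma_H$

When $H$ is the rougher function, it pays to evaluate $F$ closer to the half step.

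**Theorem 2.** *Suppose Assumption 1 holds and $\tau^3\sigma_G^2\le1/\sigma_H+1/\sigma_G$. Let $v_k=(\sigma_G\lambda_k+\sigma_Hu_k)/(\sigma_G+\sigma_H)$. Then*
$$F(v_k)-F(\lambda^\star)\le\frac{2\|\hat\lambda_0-\lambda^\star\|^2}{\tau(k+2)^2}\qquad(k\ge0).$$
*The same bound holds for $F(\lambda_k)-F(\lambda^\star)$ with the extra factor $2\max\{1,\tau^2\sigma_H\sigma_G\}$.*

*Proof.* Let $\kappa=ab/(a+b)$, so that $v_k=\lambda_k-\kappa e_k$. The hypothesis says $\kappa b^2\le1$. Since $\kappa<b$, it also implies $\kappa\le1$.

Apply Lemma 2 with $v=v_k$ and $\gamma=(A_{k-1}/A_k)v_{k-1}$. Its two quadratic terms add up to $\frac12\kappa b^2\|e_k\|^2$, so
$$A_kF(v_k)-A_{k-1}F(v_{k-1})\le\langle g_k,\alpha_ks_k-\kappa A_ke_k+\kappa A_{k-1}e_{k-1}\rangle+\tfrac12A_k\|e_k\|^2 .$$
Define $D_k=A_kF(v_k)+\frac12\|s_k\|^2+\frac\kappa2A_k\|e_k\|^2$, with $D_{-1}=R^2/2$. Use Lemma 3, the inequality $\langle g_k,e_k\rangle\ge\|e_k\|^2$, and
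$$A_{k-1}\langle g_k,e_{k-1}\rangle\le\tfrac12A_k\|g_k\|^2+\tfrac12A_{k-1}\|e_{k-1}\|^2 .$$
The result is
$$D_k-D_{k-1}\le\tfrac12(1-\kappa)A_k\big(\|e_k\|^2-\|g_k\|^2\big)\le0,$$
which proves the first claim.

The function $F$ is $(a+b)$-smooth, so (1) gives $\|\nabla F(v_k)\|^2\le2(a+b)F(v_k)$ and then
$$F(\lambda_k)\le2F(v_k)+(a+b)\kappa^2\|e_k\|^2=2F(v_k)+ab\,\kappa\|e_k\|^2 .$$
Hence $A_kF(\lambda_k)\le2\max\{1,ab\}D_k$. $\square$

## 5 Periodic Orbits Above the Cubic Bound

We first construct periodic data for the iteration with $\tau=1$ and momentum equal to one. The orbit is a very slow rotation in one plane combined with a faster rotation in another. We then build convex functions that fit the data and lead the actual algorithm onto the orbit.

**Lemma 6.** *For each $c>c^\star$ there is $b_0$ with the following property. Let $b\ge b_0$ and $a=c/b^2$. There exist an integer $n$, a rotation $U$ of $\mathbb R^4$ with $U^n=I$ and no nonzero fixed vector, a number $\Lambda$, and sequences $x_k,u_k,p_k,q_k,h_k$, each of the form $x_k=U^kx_0$, such that $x_0\neq0$ and the following hold.*

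*With $y_k=2x_{k-1}-x_{k-2}$,*
$$x_k-u_k=q_k-p_k,\qquad y_k-x_k=p_k+h_k. \tag{7}$$
*With $X_k=x_k-p_k/b$, $\ Y_k=y_k-q_k/b$ and $Z_k=u_k-h_k/a$,*
$$\langle h_0,Z_0-Z_{-j}\rangle>0,\quad\langle p_0,X_0-X_{-j}\rangle>0,\quad\langle q_0,Y_0-Y_{-j}\rangle>0\qquad(j\not\equiv0\bmod n), \tag{8}$$
$$\langle p_0,Y_{-j}-X_0\rangle<\Lambda<\langle q_0,Y_0-X_{-j}\rangle\qquad(\text{all }j). \tag{9}$$

*Proof.* **Constants.** Let
$$\mu=\Big(\sqrt{2\sqrt3-3},\ \sqrt3-1\Big),\qquad\nu=(1-\varepsilon)\Big(\frac{\mu_1}2,\ \frac{\sqrt3}2\Big),\qquad L=\mu_1^2+\frac{\mu_2^2}2=\sqrt3-1,\qquad r=\frac L{\nu_2}.$$
Direct computation gives $\langle\nu,\mu-\nu\rangle=\varepsilon(1-\varepsilon)\sqrt3/2$. At $\varepsilon=0$ it gives $r^2/\mu_1^2=c^\star$. Since $c>c^\star$, we can fix $\varepsilon\in(0,1)$ with
$$\Delta:=(1-\varepsilon)\mu_1^2-r^2/c>0 .$$

Let $\psi=2\pi/m$, where the integer $m$ will be taken large, and set $b_0=\psi^{-4}$. Given $b\ge b_0$, choose a multiple $n$ of $m$ such that $\theta=2\pi/n$ satisfies $b\theta\le\psi$. All $O(\cdot)$ constants below depend only on $c$.

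**The orbit.** Identify $\mathbb R^4$ with $\mathbb C^2$, let $U=\operatorname{diag}(e^{i\theta},e^{i\psi})$, and set
$$x_0=\Big(\frac{\mu_1}{\theta^2},\ \frac{\mu_2}{\psi^2}\Big),\qquad e_0=\nu,\qquad h_0=\Big((1-\varepsilon)\mu_1-\frac{iL\theta}{\mu_1},\ -\frac{ir}{b\psi}\Big).$$
Extend these by powers of $U$, and define
$$g_k=y_k-x_k,\qquad u_k=x_k-be_k,\qquad p_k=g_k-h_k,\qquad q_k=p_k+be_k .$$
Then (7) holds. With $\chi(\omega)=(2-2\cos\omega)/\omega^2$, we have
$$g_0=\big(\mu_1\chi(\theta)e^{-i\theta},\ \mu_2\chi(\psi)e^{-i\psi}\big)=\mu+O(\psi).$$
In particular $g_0$, $h_0$ and $p_0$ are $O(1)$.

**Elementary estimates.** By periodicity it suffices to treat $|j|\le n/2$, and for now we take $j\ne0$. Put $C_j(\omega)=(1-\cos j\omega)/\omega^2$. Then
$$\frac{2j^2}{\pi^2}\le C_j(\theta)\le\frac{j^2}2,\qquad0\le C_j(\psi)\le C_j(\theta),\qquad\frac{\sin j\omega}\omega=j+O(\omega j^2). \tag{10}$$
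The middle inequality holds because $\psi$ is an integer multiple of $\theta$. For $\psi\le1$ we also have
$$C_j(\psi)\ge j/2-\psi j^2. \tag{11}$$
Indeed, the right side is nonpositive unless $1\le j<1/(2\psi)$. In that range, use $C_j(\psi)\ge j^2/2-\psi j^3/6$ and treat $j=1$ and $j\ge2$ separately.

The inner products below are computed from the identity
$$\operatorname{Re}\big[\bar z(1-e^{-ij\omega})\big]=\operatorname{Re}z\,(1-\cos j\omega)+\operatorname{Im}z\,\sin j\omega .$$

**The inequality for $h$.** Using (10), $b\ge\psi^{-4}$, $b\theta\le\psi$ and $r\nu_2=L$, we find
$$\begin{aligned}
\langle h_0,x_0-x_{-j}\rangle&=(1-\varepsilon)\mu_1^2C_j(\theta)-L\frac{\sin j\theta}\theta+O\Big(\frac1{b\psi^3}\Big)=(1-\varepsilon)\mu_1^2C_j(\theta)-Lj+O(\psi j^2),\\
-b\langle h_0,e_0-e_{-j}\rangle&=r\nu_2\frac{\sin j\psi}\psi+O(b\theta|j|)=Lj+O(\psi j^2),\\
\tfrac1a\langle h_0,h_0-h_{-j}\rangle&=\frac{r^2}cC_j(\psi)+O(b^2\theta^2j^2).
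\end{aligned}$$
Add the first two lines and subtract the third. By (10),
$$\langle h_0,Z_0-Z_{-j}\rangle\ge\Delta\,C_j(\theta)-O(\psi j^2),$$
which is positive for small $\psi$.

**The inequality for $p$.** For $\omega=\theta$ or $\psi$, the corresponding coordinate contributes
$$\mu_i^2\chi(\omega)\Big(\cos\omega\;C_j(\omega)-\frac{\sin\omega}\omega\cdot\frac{\sin j\omega}\omega\Big)=\mu_i^2\big(C_j(\omega)-j\big)+O(\psi j^2)$$
to $\langle g_0,x_0-x_{-j}\rangle$. Subtract the expression for $\langle h_0,x_0-x_{-j}\rangle$, and note that $X_k-x_k=O(1/b)$. This gives
$$P_j:=\langle p_0,X_0-X_{-j}\rangle=\varepsilon\mu_1^2C_j(\theta)+\mu_2^2\big(C_j(\psi)-j/2\big)+O(\psi j^2).$$
By (10) and (11), $P_j>0$ for small $\psi$. Also $P_0=0$.

**The remaining inequalities.** Let $\delta_k=g_k-e_k=Y_k-X_k$. Then $\delta_0=O(1)$, $\ \delta_0-\delta_{-j}=O(\psi|j|)$, and $\langle e_0,\delta_0\rangle=\langle\nu,\mu-\nu\rangle+O(\psi)$. Both $\langle e_0,X_0-X_{-j}\rangle$ and $\langle e_0,Y_0-Y_{-j}\rangle$ equal
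$$\mu_1\nu_1C_j(\theta)+\mu_2\nu_2C_j(\psi)+O(\psi j^2).$$
Hence, for small $\psi$, these two quantities and $\langle e_0,\delta_0\rangle$ are at least some $\varepsilon'>0$ depending only on $c$.

Put $\Lambda=\frac b2\langle e_0,\delta_0\rangle$. Then
$$\begin{aligned}
\langle q_0,Y_0-Y_{-j}\rangle&=P_j+\langle p_0,\delta_0-\delta_{-j}\rangle+b\langle e_0,Y_0-Y_{-j}\rangle,\\
\Lambda-\langle p_0,Y_{-j}-X_0\rangle&=\Lambda+P_j-\langle p_0,\delta_{-j}\rangle,\\
\langle q_0,Y_0-X_{-j}\rangle-\Lambda&=\Lambda+P_j+\langle p_0,\delta_0\rangle+b\langle e_0,X_0-X_{-j}\rangle .
\end{aligned}$$
Each right side is at least $b\varepsilon'/2-O(1)$, and for the last two this includes $j=0$. Since $b\ge\psi^{-4}$, all three are positive once $m$ is large enough in terms of $c$. $\square$

**Theorem 3.** *Let $c>8/(3\sqrt3)$, and let $b_0$ be given by Lemma 6. Suppose that*
$$\tau^3\sigma_H\sigma_G^2\ge c\qquad\text{and}\qquad\tau\sigma_G\ge b_0 .$$
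*Run Algorithm 2 with any prescribed momentum sequence $\beta_k\ge0$ tending to $1$, such as its standard one. There are $C^\infty$ functions $H,G$ on $\mathbb R^5$ satisfying Assumption 1, with $H$ strongly convex, and a starting point for which the iterates approach a periodic orbit and*
$$\lim_{k\to\infty}F(\lambda_k)>F(\lambda^\star).$$

*Proof.* After scaling by $\tau$, it suffices to treat $\tau=1$ with smoothness constants $b\ge b_0$ and $a=c/b^2$. Take the data of Lemma 6.

**Step 1: interpolation in $\mathbb R^4$.** Let
$$\Phi(X)=\max_k\max\big\{\langle p_k,X-X_k\rangle,\ \Lambda+\langle q_k,X-Y_k\rangle\big\},\qquad G_1(x)=\min_X\Big\{\Phi(X)+\frac b2\|x-X\|^2\Big\}.$$
By (8) and (9), the only active piece of $\Phi$ near $X_k$ has slope $p_k$, and the only active piece near $Y_k$ has slope $q_k$. The Moreau envelope $G_1$ is convex and $b$-smooth, and $\nabla G_1(x)=p$ exactly when $p\in\partial\Phi(x-p/b)$. So $\nabla G_1=p_k$ near $x_k$, and $\nabla G_1=q_k$ near $y_k$.

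For small $\eta>0$, the first inequality in (8) persists when $h_k$ is replaced by $h_k-\eta u_k$ and $a$ by $a-2\eta$. The same construction, with one family of pieces, gives a convex $(a-2\eta)$-smooth function $H_0$ whose gradient is $h_k-\eta u_k$ near $u_k$.

Both functions are $U$-invariant. Convolution with a radial mollifier of small support makes them $C^\infty$ and preserves all these properties. Let $H_1=H_0+\frac\eta2\|\cdot\|^2$ and $\varrho=1/(1+\eta)$. By (2) and (7), for all small $d$, Algorithm 1 applied to $(H_1,G_1)$ maps
$$y_k+d\ \longmapsto\ x_k+\varrho d,\qquad\text{with half step }u_k+\varrho d. \tag{12}$$

**Step 2: the orbit attracts.** Write the iterates for $(H_1,G_1)$ as $x_k+d_k$. As long as (12) applies,
$$d_{k+1}=\varrho\big((1+\beta_k)d_k-\beta_kd_{k-1}\big)-\varrho(1-\beta_k)(x_k-x_{k-1}). \tag{13}$$
At $\beta_k=1$, the characteristic polynomial is $z^2-2\varrho z+\varrho$, whose roots have modulus $\sqrt\varrho<1$. Hence, in a suitable norm on pairs $(d_k,d_{k-1})$, the homogeneous part of (13) is a uniform strict contraction for all large $k$. The forcing term tends to zero.

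We may therefore fix $K$ so that the solution with $d_{K-1}=d_K=0$ stays small enough for (12) to apply at every later step, and tends to zero. It remains to bring the algorithm from rest to this state.

**Step 3: a fifth coordinate.** On $\mathbb R$, with $H=\frac\eta2\xi^2$, $G=0$ and starting point $1$, the algorithm produces
$$\xi_{-1}=1,\qquad\xi_0=\varrho,\qquad\xi_{k+1}=\varrho\big((1+\beta_k)\xi_k-\beta_k\xi_{k-1}\big).$$
The half steps equal the iterates, and $\xi_k\to0$ by the contraction in Step 2.

Each $\xi_k$ is a polynomial in $\varrho$ of degree exactly $k+1$. We take $\eta$ in Step 1 outside a countable set, so that the $\xi_k$ are nonzero and pairwise distinct. There is then $\delta>0$ such that each of $\xi_0,\dots,\xi_K$ is at distance at least $2\delta$ from $0$ and from every other $\xi_j$.

**Step 4: steering.** Put $\hat x_0=x_{-1}$ and $\hat x_{k+1}=x_k+\beta_k(x_k-x_{k-1})$. For $0\le k\le K$, define
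$$\tilde u_k=x_k-\nabla G_1(\hat x_k)+\nabla G_1(x_k),\qquad f_k=\hat x_k-x_k-\nabla G_1(x_k)-\nabla H_1(\tilde u_k).$$
Let $\varphi\in C^\infty(\mathbb R^5)$ equal $1$ near $0$ and vanish outside the ball of radius $\delta$. For $M>0$, set
$$B(x,\xi)=\sum_{k=0}^K\langle f_k,x-\tilde u_k\rangle\,\varphi\Big(\frac{x-\tilde u_k}M,\ \frac\xi M-\xi_k\Big).$$
The Hessian of $B$ is uniformly $O(1/M)$, so we can choose $M$ with $\|\nabla^2B\|\le\eta/2$. Define
$$H(x,\xi)=H_1(x)+\tfrac\eta2\xi^2+B(x,\xi),\qquad G(x,\xi)=G_1(x).$$
Then $H$ is $\frac\eta2$-strongly convex and $a$-smooth, and $G$ is convex and $b$-smooth. We have $\nabla B(\tilde u_k,M\xi_k)=(f_k,0)$ for $k\le K$. Also, $B$ vanishes near the hyperplane $\xi=0$ and near each hyperplane $\xi=M\xi_j$ with $j>K$.

Start at $\hat\lambda_0=(x_{-1},M)$. Substitution in (2) shows that $\lambda_k=(x_k,M\xi_k)$ for $0\le k\le K$, with half steps $(\tilde u_k,M\xi_k)$. For $k>K$, the term $B$ plays no role in (2), and Step 2 gives
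$$\lambda_k=(x_k+d_k,\ M\xi_k),\qquad\lambda_k-(x_k,0)\to0 .$$

Finally, $H_1+G_1$ is strongly convex and $U$-invariant, so its minimizer is fixed by $U$ and equals $0$. Since $B$ vanishes near the origin, $0$ is also the unique minimizer of $F$. The value $F(x_k,0)$ does not depend on $k$, and it exceeds $F(0)$ because $x_k\ne0$. $\square$

## 6 The Largest Safe Step Size

Call $\tau$ *safe* for $(\sigma_H,\sigma_G)$ if Algorithm 2 gives $F(\lambda_k)\to F(\lambda^\star)$ in every dimension, for every pair satisfying Assumption 1, and from every starting point. Let $\tau^\star(\sigma_H,\sigma_G)$ be the supremum of the safe steps.

**Corollary 1.** *We have*
$$\inf_{\sigma_H,\sigma_G>0}\tau^\star\,(\sigma_H\sigma_G^2)^{1/3}=\lim_{\sigma_G/\sigma_H\to\infty}\tau^\star\,(\sigma_H\sigma_G^2)^{1/3}=\frac2{\sqrt3}.$$
*Moreover, there is an absolute constant $C$ such that, for all $\sigma_H,\sigma_G>0$,*
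$$1\le(\tau^\star)^3\,\sigma_G^2\min\{\sigma_H,\sigma_G\}\le C .$$

*Proof.* Theorem 1 gives $(\tau^\star)^3\sigma_H\sigma_G^2\ge c^\star$. Fix $c>c^\star$. Every $\tau$ with $\tau^3\sigma_H\sigma_G^2\ge c$ satisfies $\tau\sigma_G\ge(c\,\sigma_G/\sigma_H)^{1/3}$. This exceeds $b_0$ when $\sigma_G/\sigma_H$ is large, and then $\tau$ is unsafe by Theorem 3. The first claim follows.

The lower bound in the second claim follows from Theorem 2. For the upper bound, take $b_0$ for $c=2$ and let $C=\max\{2,b_0^3\}$. Any $\tau$ with $\tau^3\sigma_G^2\min\{\sigma_H,\sigma_G\}\ge C$ meets both hypotheses of Theorem 3. $\square$

The order of the two functions therefore matters. If the smoother one plays the role of $G$, FDRS can use the reciprocal of the smaller Lipschitz constant as its step, as FISTA can. If it plays the role of $H$, the largest safe step is smaller by a factor of order $(\sigma_G/\sigma_H)^{2/3}$. We do not determine the exact value of $\tau^\star$ at a fixed ratio.

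## 7 Relation to Other Work

- **Linear instability.** Poon and Liang [12] explain failures of inertial ADMM through the spiral trajectories of its linearization. The cubic threshold cannot be seen on quadratic problems. Suppose $H$ and $G$ have constant Hessians $Q_H,Q_G$, and $\tau\sigma_H<1$. The linear part of Algorithm 1 is similar to $\frac12(I+R_HR_G)$, where $R_f=(I-\tau Q_f)(I+\tau Q_f)^{-1}$. Since $R_H$ is positive definite, this matrix is diagonalizable with spectrum in $[0,1]$. So FDRS converges on such problems however large $\sigma_G$ is.

- **Unaccelerated splitting.** Davis and Yin [4] and Liu and Hu [8] bound the last objective value of Douglas Rachford splitting, for steps limited by a single Lipschitz constant. Their rates are of order $1/k$, and they do not treat momentum.

- **Convergence proofs.** Lemmas 2 and 3 follow [1] and [3]. Combining convexity inequalities against exponentially weighted past iterates is the idea behind Zames–Falb multipliers, which Lessard, Recht and Packard [7] brought into optimization. Here these weights are used together with Lemma 1 and Nesterov's growing coefficients.

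- **Cycles.** An attracting cycle for the heavy-ball method appears in [7]. Goujaud, Dieuleveut and Taylor [6] search for cycles through smooth convex interpolation [13], and in [14] they construct rotationally symmetric ones. Step 1 in the proof of Theorem 3 uses these ideas. The part specific to FDRS is the two-frequency orbit of Lemma 6, whose threshold matches that of Theorem 1.
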